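# Exact convergence rates of the Liu-Storey conjugate gradient method with Armijo-type line search for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case speed of the Liu-Storey conjugate gradient method with the Armijo-type line search of Gonçalves, Lima, and Prudente, applied to $m$ objectives with Lipschitz continuous gradients. With one strongly convex objective the method converges linearly, but with several it need not. For strongly convex objectives, the exact worst-case rate of the iterates is $k^{-2}$ if $m=2$ and $k^{-3/2}$ if $m\ge3$. For every choice of the algorithmic parameters, these rates are attained by problems in two variables with condition number at most 3. For nonconvex objectives that are bounded below, the worst-case number of iterations needed to reach an $\varepsilon$-critical point has exact order $\min\{m\varepsilon^{-2},\varepsilon^{-8/3}\}$ as $\varepsilon\to0$, uniformly in $m$. The slowdown is caused by negative conjugate parameters, and a restart removes it.

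**Keywords:** Multiobjective optimization, conjugate gradient methods, line search, worst-case complexity, sublinear convergence.

**AMS subject classifications:** 65K05, 90C26, 90C29, 90C60

## 1 Introduction

To minimize a smooth function $f\colon\mathbb R^n\to\mathbb R$, the Liu-Storey (LS) conjugate gradient (CG) method [11] takes steps $x^{k+1}=x^k+\alpha_kd^k$, where $d^0=-\nabla f(x^0)$ and

$$d^{k+1}=-\nabla f(x^{k+1})+\frac{\langle\nabla f(x^{k+1}),\nabla f(x^{k+1})-\nabla f(x^k)\rangle}{-\langle\nabla f(x^k),d^k\rangle}\,d^k. \tag{1}$$

The coefficient of $d^k$, called the conjugate parameter, may have either sign. Shi and Shen [15] obtained a convergent method by backtracking until $f$ decreases sufficiently and the *next* direction is one of sufficient descent. Grippo and Lucidi [10] had used this idea for the Polak-Ribière-Polyak method. If $\nabla f$ is Lipschitz continuous, the resulting step sizes stay away from zero. The method then has the usual guarantees of gradient descent: $O(\varepsilon^{-2})$ iterations on nonconvex problems and linear convergence on strongly convex ones.

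We are concerned with the multiobjective problem

$$\text{Minimize } F(x)=(f_1(x),\dots,f_m(x)),\quad x\in\mathbb R^n, \tag{2}$$

where $\mathbb R^m$ is ordered componentwise. Gonçalves, Lima, and Prudente [8, Algorithm 3] extended the Shi-Shen method to vector optimization, and in particular to (2). They proved that its limit points are Pareto critical, but gave no rate. When the descent test shortens a step, their proof bounds the step size from below only by a multiple of the criticality measure, which tends to zero. Does the method keep its scalar guarantees, or can the step sizes really collapse?

We show that they can collapse, and we find the exact cost for objectives with Lipschitz continuous gradients.

- For strongly convex objectives, the iterates converge at the rate $O(k^{-2})$ if $m=2$ and $O(k^{-3/2})$ if $m\ge3$ (Theorem 1). Each rate is attained along the whole sequence on a single well-conditioned problem (Theorem 2).
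- For nonconvex objectives that are bounded below, the worst-case complexity has order $\min\{m\varepsilon^{-2},\varepsilon^{-8/3}\}$ (Theorem 3). It grows linearly with the number of objectives until $m$ reaches $\varepsilon^{-2/3}$.

These results contrast with the known ones. Multiobjective steepest descent [6] needs $O(\varepsilon^{-2})$ iterations regardless of $m$ and converges linearly under strong convexity [7, 18]. Vector CG methods were introduced in [12], and asymptotic convergence results for other variants appear in [2, 4, 9]. An $O(\varepsilon^{-2})$ bound for a Barzilai-Borwein variant with nonnegative parameters is given in [1]. Examples in [8, 9] show that a single CG direction may fail to be a descent direction. Recent examples in [13] show that the Fletcher-Reeves and Dai-Yuan methods may fail to converge under standard Wolfe line searches. We know of no earlier rate, upper or lower, for the method studied here.

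We borrow several ideas. The exponent for $m\ge3$ comes from Svaiter's Hölder estimate for the steepest descent direction [16], and we use the merit function employed in [17]. Bounding a large directional derivative by the decrease of $F$, as in our Lemma 3(a), also underlies [13, Lemma 4.2]. Building a function around prescribed iterates follows [3]. To control all the rejected trial points, we adapt the nested-interval argument for lacunary sequences of Pollington [14] and de Mathan [5].

Section 2 collects the basic facts. Section 3 states the algorithm and the theorems, which are proved in the Appendix. Section 4 contains final remarks.

**Notation.** The norm is Euclidean, and $u\preceq u'$ means that $u_i\le u_i'$ for all $i$. We write $\mathbf 1=(1,\dots,1)$.

## 2 Preliminaries

Define $\mathcal D(x,d):=\max_i\langle\nabla f_i(x),d\rangle$. The steepest descent direction $v(x)$, denoted by $d_{SD}(x)$ in [8], is the minimizer of $\mathcal D(x,d)+\|d\|^2/2$. Equivalently, $-v(x)$ is the element of least norm in the convex hull of the gradients [6]. Thus, for some convex weights $\pi_i$,

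$$-v(x)=\sum_i\pi_i\nabla f_i(x),\qquad q_i(x):=-\langle\nabla f_i(x),v(x)\rangle\ge\|v(x)\|^2, \tag{3}$$

with equality whenever $\pi_i>0$. A point $x$ is *Pareto critical* if $v(x)=0$, and we call it *$\varepsilon$-critical* if $\|v(x)\|<\varepsilon$. It is *Pareto optimal* if no $z$ satisfies $F(z)\preceq F(x)$ and $F(z)\ne F(x)$. Our standing assumption is the following.

**(A)** For every $i$, $\nabla f_i$ is $L$-Lipschitz continuous on $\mathbb R^n$ and $f_i(x^0)-\inf f_i\le\Delta$.

Under (A), all gradients have norm at most $G:=\sqrt{2L\Delta}$ on the level set $\{x\mid F(x)\preceq F(x^0)\}$.

**Lemma 1.** *Assume (A). Let $x,z,d\in\mathbb R^n$ and $\delta:=L\|x-z\|$. Then:*

*(a) $\mathcal D(x,v(x))=-\|v(x)\|^2$ and $\mathcal D(x,d)\ge-\langle v(x),d\rangle$;*

*(b) $|\mathcal D(x,d)-\mathcal D(z,d)|\le\delta\|d\|$ and $\big|\|v(x)\|-\|v(z)\|\big|\le\delta$;*

*(c) $\|v(x)-v(z)\|^2\le\delta(\|v(x)\|+\|v(z)\|)$.*

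*Proof.* Item (a) follows from (3). Item (b) holds because each convex combination of the gradients moves by at most $\delta$. For (c), which is the Hölder estimate of [16], items (a) and (b) give
$$-\langle v(x),v(z)\rangle\le\mathcal D(x,v(z))\le-\|v(z)\|^2+\delta\|v(z)\|.$$
Exchange $x$ and $z$ and add the two inequalities. □

## 3 Convergence rates of the Liu-Storey method

The following is Algorithm 3 of [8] for the cone $\mathbb R^m_+$. It is well defined by [8, Lemma 7].

**Algorithm 1. LS method with Armijo-type line search.**

**Step 0.** Choose $\rho,\mu,c\in(0,1)$, $0<L_0<\bar M$, and $x^0$. Set $d^0:=v(x^0)$ and $k:=0$.

**Step 1.** If $v(x^k)=0$, stop. If $k\ge1$, set
$$L_k:=\max\Big\{L_{k-1},\min\Big\{\frac{|\mathcal D(x^k,v(x^k))-\mathcal D(x^{k-1},v(x^k))|}{\|x^k-x^{k-1}\|},\bar M\Big\}\Big\}. \tag{4}$$

**Step 2.** Put $D_k:=-\mathcal D(x^k,d^k)$ and $\tau_k:=(1-c)D_k/(L_k\|d^k\|^2)$. For a trial point $z$, define
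$$\beta(z):=\frac{\|v(z)\|^2+\mathcal D(x^k,v(z))}{D_k},\qquad d(z):=v(z)+\beta(z)d^k.$$
Let $\alpha_k$ be the largest $\alpha\in\{\tau_k,\mu\tau_k,\mu^2\tau_k,\dots\}$ for which $z=x^k+\alpha d^k$ satisfies
$$F(z)\preceq F(x^k)-\rho\alpha D_k\mathbf 1, \tag{5}$$
$$\mathcal D(z,d(z))\le-c\|v(z)\|^2. \tag{6}$$

**Step 3.** Set $x^{k+1}:=x^k+\alpha_kd^k$ and $d^{k+1}:=d(x^{k+1})$. Increase $k$ by one and return to Step 1.

**Remark.** The difficulty lies in (6). An objective may decrease along $d^k$ at a rate much larger than $\|v(x^k)\|^2$, yet decrease along $v(z)$ only at the rate $\|v(z)\|^2$. A small negative $\beta(z)$ then turns $d(z)$ into an ascent direction for that objective. How often this can happen depends on how fast the functions $q_i$ can vary, and they can vary faster with three objectives than with two.

From now on,
$$\nu:=1/2\ \text{ if } m\le2,\qquad \nu:=2/3\ \text{ if } m\ge3.$$
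Our first result, proved in Appendix A, bounds the rate under strong convexity.

**Theorem 1.** *Assume (A), and let every $f_i$ be strongly convex. If Algorithm 1 generates an infinite sequence, then $\{x^k\}$ converges to a Pareto optimal point $x^*$, and*
$$\|x^k-x^*\|+\|v(x^k)\|=O(k^{-1/\nu}).$$
*If $\sum_i\pi_i\nabla f_i(x^*)=0$ for some strictly positive weights $\pi_i$, which is always the case when $m=1$, then the convergence is R-linear.*

The next theorem, proved in Appendix B, shows that neither exponent can be improved.

**Theorem 2.** *Fix $m\ge2$ and any parameters in Step 0. There exist $\sigma>0$, $x^0\in\mathbb R^2$, and $F\colon\mathbb R^2\to\mathbb R^m$, with $\sigma$-strongly convex components and $3\sigma$-Lipschitz gradients, such that Algorithm 1 generates an infinite sequence whose limit $x^*$ satisfies*
$$\min\{\|x^k-x^*\|,\|v(x^k)\|\}\ge b\,k^{-1/\nu}\quad\text{for all }k\ge1,$$
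*for some constant $b>0$.*

We now drop convexity. Fix $L$, $\Delta$, and the parameters in Step 0. Let $N_m(\varepsilon)$ be the supremum of the index of the first $\varepsilon$-critical iterate, taken over all $n$ and all pairs $(F,x^0)$ with $m$ objectives that satisfy (A). The following result is proved in Appendix C.

**Theorem 3.** *There are positive constants $b_1,b_2,\bar\varepsilon$, independent of $m$, such that for all $m\ge1$ and $0<\varepsilon\le\bar\varepsilon$,*
$$b_1\min\{m\varepsilon^{-2},\varepsilon^{-8/3}\}\le N_m(\varepsilon)\le b_2\min\{m\varepsilon^{-2},\varepsilon^{-8/3}\}.$$
*The lower bound is attained with $n=2$ and coercive objectives.*

**Remark.** The losses disappear if one backtracks on (5) alone and restarts with $d^{k+1}:=v(x^{k+1})$ whenever (6) fails, in the manner of [8, Algorithm 2]. Estimates (8) and (9) below remain valid for this variant, so its step sizes are bounded below by a constant independent of $m$. Under (A), it therefore needs $O(\varepsilon^{-2})$ iterations uniformly in $m$. By the argument of Appendix A, it converges linearly on strongly convex problems.

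## 4 Final remarks

The line search of [8] reduces to that of [15] when $m=1$, but the scalar guarantees do not carry over. The test that protects the next direction can destroy linear convergence, and it can make the nonconvex complexity proportional to the number of objectives.

These are worst-case statements, and we make no claim about typical problems. Our examples depend on the algorithmic parameters, and the examples of Theorem 2 are only shown to have Lipschitz gradients. We do not know the exact rates for infinitely differentiable or quadratic objectives.

## Appendix

Assume (A). We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $L$ and the parameters in Step 0. Put $\varepsilon_k:=\|v(x^k)\|$, and consider only iterations with $\varepsilon_k>0$. Define $s_i^k:=-\langle\nabla f_i(x^k),d^k\rangle$, so that $s_i^k\ge D_k$.

For $z=x^k+\alpha d^k$, Lemma 1 gives
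$$|\beta(z)|\le L\alpha\|d^k\|\,\|v(z)\|/D_k. \tag{7}$$
Since $\alpha_k\le\tau_k$ and $L_k\ge L_0$, it follows that $\|d^k\|\le(1+L/L_0)\varepsilon_k$ for all $k$, as in [8, Lemma 8]. Using also (6), Lemma 1(a), and $L_k\le\bar M$, we obtain
$$c\varepsilon_k^2\le D_k\le\varepsilon_k\|d^k\|\lesssim\varepsilon_k^2,\qquad\tau_k\gtrsim1. \tag{8}$$

We may therefore fix $\alpha_*\in(0,1]$, with $\alpha_*\gtrsim1$, such that $\alpha_*\le\tau_k$ for all $k$ and every $\alpha\in(0,\alpha_*/\mu]$ satisfies
$$L\alpha\|d^k\|\le\varepsilon_k/2,\qquad L\alpha\|d^k\|^2\le(1-\rho)D_k.$$
For such $\alpha$ and every $i$, Lemma 1(b), (7), and the descent lemma yield
$$\begin{gathered}\tfrac12\varepsilon_k\le\|v(z)\|\le\tfrac32\varepsilon_k,\qquad|\beta(z)|\lesssim\alpha,\\ -2s_i^k\le\langle\nabla f_i(z),d^k\rangle<0,\qquad f_i(z)\le f_i(x^k)-\tfrac{1+\rho}2\alpha s_i^k.\end{gathered} \tag{9}$$
In particular, (5) holds for such $\alpha$.

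## A Proof of Theorem 1

We begin by identifying the cause of a short step.

**Lemma 2.** *Suppose that $\alpha_k<\alpha_*$, and let $z:=x^k+(\alpha_k/\mu)d^k$. Then $z$ satisfies (5), $\beta(z)<0$, and there is an index $i$ with*
$$\varepsilon_k^2\lesssim q_i(z)\lesssim\alpha_ks_i^k.$$

*Proof.* Since $\alpha_k<\tau_k$, the point $z$ was tried and rejected. It satisfies (5) by (9), so it violates (6). Hence, for some $i$,
$$\beta(z)\langle\nabla f_i(z),d^k\rangle>q_i(z)-c\|v(z)\|^2\ge(1-c)q_i(z)\ge(1-c)\|v(z)\|^2.$$
The conclusions now follow from (9). □

**Lemma 3.** *(a) $\sum_i\big(f_i(x^k)-f_i(x^{k+1})\big)\gtrsim\varepsilon_k^2$.*

*(b) If $\varepsilon_{k+1}>0$, then $f_i(x^k)-f_i(x^{k+2})\gtrsim\varepsilon_k^2(\varepsilon_k/G)^\nu$ for every $i$.*

*Proof.* (a) If $\alpha_k\ge\alpha_*$, use (5) and (8). Otherwise, by (9), the objective given by Lemma 2 decreases by at least $\alpha_ks_i^k/2\gtrsim\varepsilon_k^2$, and no objective increases.

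(b) Write $\varepsilon:=\varepsilon_k\le G$. By (5) and (8), it suffices to prove that
$$\alpha_k\varepsilon_k^2+\alpha_{k+1}\varepsilon_{k+1}^2\gtrsim\varepsilon^2(\varepsilon/G)^\nu.$$
This is clear if $\alpha_k\ge\alpha_*$. Otherwise $\varepsilon_{k+1}\ge\varepsilon/2$ by (9), and it suffices to show that $\alpha:=\max\{\alpha_k,\alpha_{k+1}\}\gtrsim(\varepsilon/G)^\nu$. We may assume that $\alpha<\alpha_*$.

Let $x:=x^{k+1}$, and let $z$ and $i$ be given by Lemma 2 at iteration $k+1$. Both points lie in the level set. By (8) and (9), $\|v(x)\|$ and $\|v(z)\|$ are comparable to $\varepsilon$, while $\|x-z\|\lesssim\alpha\varepsilon$ and $\|d^{k+1}-v(x)\|\lesssim\alpha\varepsilon$. Therefore
$$s_i^{k+1}\lesssim q_i(x)+G\alpha\varepsilon. \tag{10}$$
We claim that
$$q_i(x)\lesssim q_i(z)+G\varepsilon\,\alpha^{1/\nu-1}. \tag{11}$$

If $m\ge3$, Lemma 1(c) gives $\|v(x)-v(z)\|\lesssim\sqrt\alpha\,\varepsilon$. Thus $|q_i(x)-q_i(z)|\lesssim G\sqrt\alpha\,\varepsilon+\alpha\varepsilon^2$, which implies (11).

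Now let $m\le2$. If $q_i(x)=\|v(x)\|^2$, then (11) holds because $q_i(z)\gtrsim\varepsilon^2$. Otherwise $m=2$ and, by (3), $v(x)=-\nabla f_l(x)$ for the other index $l$. Setting $\Gamma:=\langle\nabla f_1,\nabla f_2\rangle$, we have
$$q_i(x)=\Gamma(x),\qquad|\Gamma(x)-\Gamma(z)|\lesssim G\alpha\varepsilon.$$
It remains to check that $\Gamma(z)\lesssim q_i(z)$. There are three cases.

- If $v(z)=-\nabla f_l(z)$, then $\Gamma(z)=q_i(z)$.
- If $v(z)=-\nabla f_i(z)$, then $\Gamma(z)\le\|v(z)\|\|\nabla f_l(z)\|\lesssim\varepsilon^2$.
- Otherwise, the two gradients lie on opposite sides of $-v(z)$ on a line orthogonal to $v(z)$, so $\Gamma(z)\le\|v(z)\|^2$.

This proves (11). Lemma 2, (10), and (11) now give
$$q_i(z)\le C\big(\alpha q_i(z)+G\varepsilon\alpha^{1/\nu}\big),\qquad C\lesssim1.$$
So either $\alpha\ge1/(2C)$ or $\varepsilon^2\lesssim q_i(z)\lesssim G\varepsilon\alpha^{1/\nu}$. In both cases $\alpha\gtrsim(\varepsilon/G)^\nu$. □

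*Proof of Theorem 1.* Let $\sigma$ be a common modulus of strong convexity. As in [17], put
$$U_k:=\sup_z\min_i\big(f_i(x^k)-f_i(z)\big).$$
Choosing $z=x^k+v(x^k)/L$ gives $U_k\ge\varepsilon_k^2/(2L)$. With the weights in (3) at $x^k$, strong convexity gives
$$\sum_i\pi_i\big(f_i(x^k)-f_i(z)\big)\le\langle v(x^k),z-x^k\rangle-\tfrac\sigma2\|z-x^k\|^2. \tag{12}$$
Hence $U_k\le\varepsilon_k^2/(2\sigma)$.

The sequence $\{U_k\}$ is nonincreasing. By Lemma 3(b), $U_{k+2}\le U_k-bU_k^{1+\nu/2}$ for some $b>0$. Thus $U_{k+2}^{-\nu/2}\ge U_k^{-\nu/2}+b\nu/2$. It follows that $U_k=O(k^{-2/\nu})$ and $\varepsilon_k=O(k^{-1/\nu})$.

For $l>k$, the left side of (12) is nonnegative at $z=x^l$, so $\|x^l-x^k\|\le2\varepsilon_k/\sigma$. Therefore $\{x^k\}$ converges to a point $x^*$ with $\|x^k-x^*\|\le2\varepsilon_k/\sigma$ and $v(x^*)=0$. This point is the unique minimizer of a convex combination of the objectives, so it is Pareto optimal.

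Finally, suppose that $\sum_i\pi_i\nabla f_i(x^*)=0$ with all $\pi_i>0$. Then
$$\sum_i\pi_is_i^k\le L\|x^k-x^*\|\|d^k\|\lesssim\varepsilon_k^2/\sigma.$$
All $s_i^k$ are positive, so each of them is $O(\varepsilon_k^2)$. By Lemma 2, the step sizes are bounded away from zero. Then (5) and (8) give $U_{k+1}\le(1-b')U_k$ for some $b'>0$, and the convergence is R-linear. □

## B Proof of Theorem 2

We will construct a problem on which the iterates pass the test (6) and all longer trial steps fail it. For this, the rejected trial points must stay away from all later iterates. Equal steps do not achieve this: if $\mu=1/2$, each rejected point would be a later iterate. The next lemma supplies a suitable pattern of steps for every $\mu$.

**Lemma 4.** *Let $a_0,a_1,\dots$ be positive numbers such that $a_{j+1}\le\mu a_j$ and $a_j/\mu^j$ has a positive finite limit. There exist $\eta\in(0,1)$, depending only on $\mu$, and an integer $J_0$ with the following property. For each $J\ge J_0$ there are indices $j(0),j(1),\dots$ such that, with $Y_l:=\sum_{i<l}a_{j(i)}$,*

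*(a) $\eta a_J\le a_{j(i)}\le a_J$ for all $i\ge0$;*

*(b) $|Y_i+a_j-Y_l|\ge\eta a_J$ for all $i,l\ge0$ and $0\le j<j(i)$.*

*Proof.* Put $b_j:=a_j/a_J$, and measure the sums $Y_l$ in units of $a_J$. Let $R:=80/(1-\mu)^2$. Let $\delta>0$ be a lower bound for the nonzero numbers $|n-\mu^r|$, where $n$ and $r$ are integers and $1\le n\le R+1$.

Take a large integer $B$, depending only on $\mu$, and set $u:=b_{J+B}$ and $u':=b_{J+B+1}$. Then $u'\le\mu u$ and $u\le\mu^B$, so $u$ is as small as we wish. In particular, we assume $(R+2)u\le\delta/2$. Choose $J_0$ so that, for $J\ge J_0$,
$$u'\ge\mu^{B+1}/2,\qquad|b_j-\mu^{j-J}|\le\mu^{B+1}/4\quad\text{whenever }b_j<R. \tag{13}$$
This is possible because $b_j<R$ implies $\mu^{j-J}<R$, and $b_j/\mu^{j-J}\to1$ uniformly for such $j$ as $J\to\infty$.

*Choice of a period.* We find $P\in[1+u',1+u]$ such that
$$\operatorname{dist}(b_j,P\mathbb Z)\ge5u\quad\text{whenever }b_j\ge R. \tag{14}$$
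Let $I_0\subset[1/(1+u),1/(1+u')]$ be a closed interval of length $(1-\mu)u/4$, and let $\varrho:=\sqrt u$. Given a closed interval $I_r$ of length $\varrho^r|I_0|$, consider the indices $j$ with $R\varrho^{-r}\le b_j<R\varrho^{-r-1}$. Their number $n_r$ is at most $1+\log\varrho/\log\mu$.

For each such $j$, remove from $I_r$ the points $\omega$ with $\operatorname{dist}(b_j\omega,\mathbb Z)<5u$. These points form open intervals of length $10u/b_j$, separated by gaps of length $(1-10u)/b_j$. Since $b_j|I_r|\le R\sqrt u/4<1-10u$, at most one of these intervals meets $I_r$. The total length removed is therefore at most
$$\frac{10u\varrho^r}{R(1-\mu)}=\frac{|I_r|}2.$$
What remains contains a closed interval of length $|I_r|/(2n_r+2)$, which is at least $\varrho|I_r|$ for small $u$. Choose $I_{r+1}$ inside it. If $\omega\in\bigcap_rI_r$, then $P:=1/\omega$ satisfies (14).

*Choice of the indices.* Set $j(2n):=J$. Set $j(2n+1):=J+B$ if $Y_{2n}\le nP$, and $j(2n+1):=J+B+1$ otherwise. By induction, $|Y_{2n}-nP|\le u$. Hence every $Y_l$ is within $2u$ of $P\mathbb Z$.

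We verify (a) and (b) with $\eta:=(1-\mu)\mu^{B+1}/4$. Item (a) follows from (13). For (b), let $E:=|Y_i+b_j-Y_l|$.

- If $l\le i+1$, then $E\ge b_j-b_{j(i)}\ge(1-\mu)u'$.
- If $l\ge i+2$ and $b_j\ge R$, then $E\ge5u-4u=u$ by (14).
- If $l\ge i+2$ and $b_j<R$, write $Y_l-Y_i=n+s$, where $n\ge1$ counts the unit steps and $u'\le s\le(n+1)u$. If $n>R+1$, then $E>1$. Otherwise $s\le\delta/2$, so $|n+s-\mu^{j-J}|\ge s\ge u'$, whether or not $n=\mu^{j-J}$. By (13), $E\ge\mu^{B+1}/4$.

In every case $E\ge\eta$. □

Two further devices will be used here and in Appendix C.

*Scaling.* The *$\lambda$-run* on a function $\hat F$ is Algorithm 1 with $\tau_k$ replaced by $\lambda D_k/\|d^k\|^2$. Let $F=s\hat F(\cdot/r)$, with $s,r>0$. As long as $L_k=L_0$, the iterates of Algorithm 1 on $F$ are $r$ times those of the $\lambda$-run on $\hat F$, with $\lambda=(1-c)s/(r^2L_0)$. Indeed, $\beta$ and the tests (5) and (6) are invariant under this scaling.

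*Bumps.* Fix a smooth function $\chi$ on $\mathbb R^2$ that is supported in the unit ball and equals 1 on the ball of radius $1/2$. The *bump* with center $x$, radius $r$, and slope $\gamma\in\mathbb R^2$ is the function
$$z\mapsto\chi((z-x)/r)\langle\gamma,z-x\rangle.$$
At $x$ it has value 0 and gradient $\gamma$. Everywhere, its gradient is $O(\|\gamma\|)$ and its Hessian is $O(\|\gamma\|/r)$.

*Proof of Theorem 2.* We choose a small $\lambda$, then a large $M$, and finally a small $t_0$. The constants in $O(\cdot)$ are absolute. We require $\lambda\le\frac13\min\{1-c,1-\rho\}$.

Write $x=(t,y)$, $p:=2-\nu$, and $\theta:=t^{1-\nu}$. For $0<t\le1$ we have
$$t^p=t\theta,\qquad t^\nu\theta=t,\qquad\theta^2\le t^\nu.$$

**Step 1: the base functions.** Let $\Phi$ be positively homogeneous of degree $p+1$, smooth away from the origin, and equal to $t^py$ when $|y|\le t$. The function $\phi(x):=\Phi(x)\chi(x/r)$ is $C^2$, with Hessian $O(r^{p-1})$. Fix $r$ so that $\|\nabla^2\phi\|\le1/100$. Define
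$$Q:=\tfrac12t^2+y^2,\qquad h:=Q-\phi,\qquad h_-:=Q-7\phi,\qquad h_+:=Q+15y.$$
On the cusp $\Omega:=\{(t,\xi t^p)\mid0<t\le t_0,\ 1\le\xi\le3\}$ we have $\phi=t^py$, and hence
$$\begin{aligned}\nabla h&=t\,\big(1-p\xi\theta^2,\ (2\xi-1)\theta\big),\\ \nabla h_-&=t\,\big(1-7p\xi\theta^2,\ (2\xi-7)\theta\big),\\ \nabla h_+&=(t,\ 2y+15).\end{aligned} \tag{15}$$

**Step 2: a scalar reference sequence.** Start at $x^0:=(t_0,2t_0^p)$ with $d^0:=-\nabla h(x^0)$. Write $g_k:=\nabla h(x^k)$ and
$$z^{k,j}:=x^k-\lambda\mu^j\frac{\langle g_k,d^k\rangle}{\|d^k\|^2}d^k,\qquad j\ge0.$$
For exponents $j_k$ to be chosen in Step 3, let $x^{k+1}:=z^{k,j_k}$. Define $d^{k+1}=-g_{k+1}+\beta_{k+1}d^k$ by formula (1) with $f=h$. Since $\nabla h$ is 3-Lipschitz,
$$|\beta_{k+1}|\|d^k\|\le3\lambda\|g_{k+1}\|. \tag{16}$$

We claim that, for any choice of the exponents, all points $z^{k,j}$ lie in $\Omega$ and, writing $x^k=(t_k,\xi_kt_k^p)$ and $\theta_k=t_k^{1-\nu}$,
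$$d^k=-\delta_k(1,\zeta_k\theta_k),\qquad\delta_k>0,\qquad|\zeta_k-(2\xi_k-1)|\le1/20. \tag{17}$$
By (15), property (17) holds for $k=0$. Assume that $x^k\in\Omega$ and that (17) holds at $k$. Then (15) gives
$$z^{k,j}=x^k-\hat a\,t_k(1,\zeta_k\theta_k),\qquad\hat a=\lambda\mu^j\big(1+O(\theta_k^2)\big). \tag{18}$$
The $\xi$-coordinate of this point is
$$\frac{\xi_k-\hat a\zeta_k}{(1-\hat a)^p}=\xi_k+\hat a\,(1-\nu\xi_k+E),\qquad|E|\le\tfrac1{20}+O(\lambda)\le\tfrac1{10}.$$
The increment is $O(\lambda)$. It is positive if $\xi_k\le5/4$ and negative if $\xi_k\ge5/2$. Thus $z^{k,j}\in\Omega$.

By (16), $\beta_{k+1}d^k=O(\lambda)\,t_{k+1}(1,\zeta_k\theta_k)$, and $\theta_k\le2\theta_{k+1}$. Together with (15), this gives $\delta_{k+1}>0$ and
$$\zeta_{k+1}=2\xi_{k+1}-1+O(\lambda+\theta_k^2).$$
This proves (17) at $k+1$, and hence the claim.

Set $a_j:=-\log(1-\lambda\mu^j)$. These numbers satisfy the hypotheses of Lemma 4, and $\lambda\mu^j\le a_j\le2\lambda\mu^j$. By (18), the first coordinate $z_1^{k,j}$ satisfies
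$$\log(t_k/z_1^{k,j})=a_j\big(1+O(\theta_k^2)\big). \tag{19}$$

**Step 3: choice of the exponents.** We proceed in phases. Suppose that a phase starts at index $k_0$, and put $T:=t_{k_0}$. Let $J$ be the largest index with $a_J\ge MT^\nu$. For small $t_0$ we have $J\ge J_0$, and
$$MT^\nu\le a_J\le2MT^\nu/\mu.$$
Take the indices $j(i)$ and sums $Y_l$ from Lemma 4, and let $N$ be the first index with $Y_N\ge1$. Set $j_{k_0+i}:=j(i)$ for $i<N$, and $j_{k_0+N}:=0$. The next phase starts at $k_0+N+1$. Accordingly, redefine $Y_{N+1}:=Y_N+a_0\le3$.

Call $z^{k,j}$ a *long point* if $j<j_k$. The last iteration of a phase has no long points. By (19), for $0\le l\le N+1$ and $0\le i<N$,
$$\log(T/t_{k_0+l})=Y_l+O(T^\nu),\qquad\log(T/z_1^{k_0+i,j})=Y_i+a_j+O(T^\nu).$$
In particular, all these first coordinates lie in $[e^{-4}T,T]$.

The numbers $Y_0,\dots,Y_{N+1}$ are at least $\eta a_J$ apart. For a long point, $Y_i+a_j$ is at least $\eta a_J$ away from each of them. For $l\le N$ this is Lemma 4(b), and for $l=N+1$ it follows from
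$$Y_{N+1}-Y_i-a_j\ge Y_N-Y_i\ge\eta a_J.$$
For large $M$, the errors $O(T^\nu)$ reduce these distances by at most one half. The corresponding first coordinates are then at least $\frac12e^{-4}\eta MT^{1+\nu}$ apart. Moreover, the first coordinates of the long points of the phase lie between $t_{k_0+N+1}$ and $t_{k_0}$.

Put $r_k:=\eta Mt_k^{1+\nu}/250$. We conclude that the intervals $[t_k-r_k,t_k+r_k]$, $k\ge0$, are pairwise disjoint and contain the first coordinate of no long point. Also $t_k\to0$, because every phase contains a step with $j_k=0$.

**Step 4: the objectives.** Let $\psi$ be the sum of the bumps with centers $x^k$, radii $r_k$, and slopes
$$\gamma_k:=6\nabla\phi(x^k)\ \text{ if }m=2,\qquad\gamma_k:=(60\,t_k\theta_k^2,\,0)\ \text{ if }m\ge3.$$
In both cases $\|\gamma_k\|=O(t_k^{1+\nu})$. The supports are disjoint and accumulate only at the origin, where $\psi$ is continuously differentiable with zero gradient. Away from the origin, $\|\nabla^2\psi\|=O(1/(\eta M))$. Hence $\nabla\psi$ is $\frac1{100}$-Lipschitz for large $M$. Define
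$$\hat F:=(h_-+\psi,\ h_+)\ \text{ if }m=2,\qquad\hat F:=(h,\ h_-+\psi,\ h_+,\dots,h_+)\ \text{ if }m\ge3.$$
For every component $f_i$ of $\hat F$, the map $\nabla f_i-\nabla Q$ is $\frac1{10}$-Lipschitz. So $f_i$ is $0.9$-strongly convex and has a $2.1$-Lipschitz gradient. We show by induction on $k$ that the $\lambda$-run on $\hat F$ is the reference sequence.

**Step 5: the reference steps are accepted.** The first component of $\hat F$ has gradient $g_k$ at $x^k$. For $u=(1,\zeta\theta_k)$ with $0\le\zeta\le6$, we claim that
$$\min_i\langle\nabla f_i(x^k),u\rangle=\langle g_k,u\rangle. \tag{20}$$
Indeed, $\nabla h_+(x^k)-g_k$ has positive entries. If $m\ge3$, we also have
$$\langle\nabla(h_-+\psi)(x^k)-g_k,u\rangle=t_k\theta_k^2\,(60-6p\xi_k-6\zeta)\ge0.$$

By (15) and (17), each of $g_k$, $g_{k+1}$, and $-d^k$ is a positive multiple of such a vector $u$. Therefore, for every $k$,
$$v(x^k)=-g_k,\qquad D_k=-\langle g_k,d^k\rangle,\qquad\mathcal D(x^k,-g_{k+1})=-\langle g_k,g_{k+1}\rangle.$$
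So the trial points of the $\lambda$-run are the points $z^{k,j}$, and $d(x^{k+1})=d^{k+1}$. At $x^{k+1}$, (16) gives
$$\mathcal D(x^{k+1},d^{k+1})=\langle g_{k+1},d^{k+1}\rangle\le-(1-3\lambda)\|g_{k+1}\|^2,$$
which implies (6). By the descent lemma, every objective decreases by at least $(1-3\lambda/2)\alpha D_k$, where $\alpha$ is the step size. This implies (5).

**Step 6: the long points are rejected.** Let $z=(t',y')$ be a long point of iteration $k$, and let $\hat a$ be as in (18). If $\eta M\ge4$, then
$$\hat a\ge a_j/4\ge\eta a_J/4\ge t_k^\nu.$$
Since $\psi$ vanishes near $z$, the gradients at $z$ are given by (15).

Let $w=(w_1,w_2):=-v(z)$. Among these gradients, $\nabla h_-(z)$ has the smallest first entry. That entry and the norm of $\nabla h_-(z)$ both equal $t'(1+O(\theta_k^2))$. Hence
$$w=t'\big(1+O(\theta_k^2),\ O(\theta_k)\big).$$
The second entry of $\nabla h_-(z)$ is negative. The optimality condition $\langle w,\nabla h_-(z)-w\rangle\ge0$ therefore forces $w_2\le0$. Consequently,
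$$\langle\nabla h_+(z),w\rangle\le t'w_1\le2t_k^2. \tag{21}$$

Next we estimate $\beta(z)$. Recall that $\langle\nabla f_i(z),w\rangle\ge\|w\|^2$ for all $i$, that $\nabla^2Q=\operatorname{diag}(1,2)$, and that $\nabla f_i-\nabla Q$ is $\frac1{10}$-Lipschitz. Using (18) and $t'\ge\frac34t_k$, we obtain
$$\begin{aligned}-D_k\beta(z)&=\min_i\langle\nabla f_i(x^k),w\rangle-\|w\|^2\ge\min_i\langle\nabla f_i(x^k)-\nabla f_i(z),w\rangle\\&\ge\hat a\,t_kt'\big(\tfrac9{10}-O(\theta_k^2)\big)\ge\tfrac12\hat a\,t_k^2.\end{aligned}$$
Since $D_k\le2\delta_kt_k$, it follows that $-\beta(z)\delta_k\ge\hat a\,t_k/4$. As $\zeta_k\ge4/5$,
$$\langle\nabla h_+(z),\beta(z)d^k\rangle\ge\tfrac14\hat a\,t_k\cdot15\zeta_k\theta_k\ge3t_k^{1+\nu}\theta_k=3t_k^2.$$
With (21), this gives $\mathcal D(z,d(z))\ge t_k^2>0$. So $z$ violates (6), and the induction is complete.

**Step 7: conclusion.** Let $F:=s\hat F$ with $s:=\lambda L_0/(1-c)$, and put $\sigma:=0.9s$. By Lemma 1(b), the quotient in (4) is at most $3s^2\|g_k\|\le6s^2t_0$. This is at most $L_0$ for small $t_0$. Thus $L_k=L_0$ for all $k$, and Algorithm 1 on $F$ generates the reference sequence. Its limit is $x^*=0$, and
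$$\|x^k-x^*\|\ge t_k,\qquad\|v(x^k)\|\ge st_k/2.$$

Suppose that $k$ lies beyond the first phase, and let $T$, $J$, and $N$ refer to the phase preceding that of $k$. Then
$$t_k\ge e^{-8}T,\qquad k\ge N\ge1/a_J\ge\mu T^{-\nu}/(2M).$$
Hence $t_k\ge e^{-8}(\mu/(2M))^{1/\nu}k^{-1/\nu}$. The finitely many indices of the first phase only affect the constant $b$. □

## C Proof of Theorem 3

*Upper bound.* Suppose that $\varepsilon_k\ge\varepsilon$ for all $k<N$. Summing Lemma 3(a) gives $N\varepsilon^2\lesssim m\Delta$. Summing Lemma 3(b) over even $k$, and using $\nu\le2/3$, gives $\lfloor N/2\rfloor\varepsilon^{8/3}G^{-2/3}\lesssim\Delta$. Together these prove the upper bound.

*Lower bound.* We construct problems that satisfy (A) with absolute constants $L_*$ and $\Delta_*$, and on which the $\lambda$-run is slow for any given $\lambda>0$. The quotient in (4) will be zero along the relevant iterations. The scaling in Appendix B then transfers the result to Algorithm 1 and to any $L$ and $\Delta$.

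Let $m\ge3$, and set
$$\theta:=\varepsilon^{1/3},\qquad\kappa:=1-3\theta^2,\qquad\bar m:=\min\{m-2,\lceil\theta^{-2}\rceil\},\qquad T:=\bar m/\theta.$$
Take $\varepsilon$ so small that $\theta\le1/3$, $\kappa\ge\rho$, and $\lambda\varepsilon\le1$. Note that $\varepsilon T\le2$.

Apply Lemma 4 to $a_j:=\lambda\mu^j$, with $J$ the largest index such that $\eta a_J\ge\theta^2$. Then $a_J<\theta^2/(\eta\mu)$, and $J\ge J_0$ for small $\varepsilon$. Let $x^k:=(\varepsilon Y_k,0)$. Write $x=(t,y)$, and put
$$\Sigma:=[0,T+1]\times\{0\},\qquad\Pi(x):=\tfrac12\operatorname{dist}(x,\Sigma)^2.$$
Let $\psi$ be the sum of the bumps centered at the points $x^k\in\Sigma$, with radius $\varepsilon\eta a_J/3$ and slope $(-3\theta^2\varepsilon,0)$. Their supports are disjoint, and $\psi$ and $\nabla^2\psi$ are bounded by an absolute constant.

For $1\le i\le\bar m$, choose a smooth function $\omega_i\colon\mathbb R\to[0,1]$ that equals 1 on $[(i-1)/\theta,\,i/\theta+1]$ and vanishes at distance at least 1 from this interval. Its first two derivatives can be bounded by an absolute constant. Define
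$$\begin{aligned}f_1&:=-\varepsilon t+\Pi,\\ f_2&:=-\kappa\varepsilon t-\theta\varepsilon\sin y+\psi+\Pi,\\ f_{2+i}&:=-\varepsilon t-\frac\theta\kappa\int_0^t\omega_i(s)\,ds+\omega_i(t)\sin y+\Pi,\qquad1\le i\le\bar m.\end{aligned}$$
Any remaining objectives are copies of $f_1$. All these functions are coercive and vanish at $x^0=0$. We have
$$-\varepsilon t+\Pi\ge-\varepsilon(T+1)-\varepsilon^2/2,\qquad\frac\theta\kappa\int_{\mathbb R}\omega_i\le3,$$
and the first bound also holds with $\kappa\varepsilon$ in place of $\varepsilon$ on the left. So (A) holds with absolute constants. On $\Sigma$,
$$\nabla f_1=(-\varepsilon,0),\qquad\nabla f_2=-\varepsilon(\kappa,\theta)+\nabla\psi,\qquad\nabla f_{2+i}=(-\varepsilon,0)+\omega_i(t)\,(-\theta/\kappa,\,1).$$

At each $x^k\in\Sigma$, every gradient has first entry at most $-\varepsilon$. Hence $v(x^k)=(\varepsilon,0)$ and $\mathcal D(x^k,(\varepsilon,0))=-\varepsilon^2$.

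Suppose that the run has reached $x^k$, with $\varepsilon Y_k\le T$ and $d^k=(\varepsilon,0)$. Its trial points are $x^k+(\varepsilon a_j,0)\in\Sigma$. For $j=j(k)$, the trial point is $x^{k+1}$. There $\beta=0$, so (6) holds and $d(x^{k+1})=(\varepsilon,0)$. The quotient in (4) vanishes as well. Every objective decreases by at least $\kappa\varepsilon^2a_{j(k)}$, so (5) holds.

Now let $z$ be a trial point with $j<j(k)$. By Lemma 4(b), it lies outside all the bumps. Put $w:=\varepsilon(\kappa,\theta)=-\nabla f_2(z)$. For every $l\ne2$,
$$-\langle\nabla f_l(z),w\rangle=\kappa\varepsilon^2,\qquad\kappa\varepsilon^2-\|w\|^2=(3\kappa-1)\theta^2\varepsilon^2\ge\theta^2\varepsilon^2.$$
Thus $v(z)=w$. Since $\nabla f_2(x^k)=-\varepsilon(1,\theta)$, we also have $\mathcal D(x^k,w)=-\kappa\varepsilon^2$. It follows that $\beta(z)\le-\theta^2$. Choose $i$ such that $\omega_i=1$ at the first coordinate of $z$. Then
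$$\langle\nabla f_{2+i}(z),d(z)\rangle=-\kappa\varepsilon^2+|\beta(z)|\,\varepsilon\,(\varepsilon+\theta/\kappa)>-\kappa\varepsilon^2+\theta^3\varepsilon>0,$$
so $z$ is rejected.

The run therefore follows the points $x^k$, none of which is $\varepsilon$-critical, as long as $\varepsilon Y_k\le T$. The number of these iterations is at least
$$\frac T{\varepsilon a_J}\ge\eta\mu\,\bar m\,\varepsilon^{-2}\ge\frac{\eta\mu}3\min\{m\varepsilon^{-2},\varepsilon^{-8/3}\}.$$

If $m\le2$, take every objective equal to $f_1$, with $T:=1/\varepsilon$. The run accepts steps of length $\lambda\varepsilon$ along $\Sigma$, so it needs at least $\lambda^{-1}\varepsilon^{-2}$ iterations. This completes the proof. □
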